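\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uo}{\mathcal{U}^{\circ}}
\newcommand{\xh}{\hat{x}}

\title{When Separation Is Exact for Partially Observable Safety:\\
A Classification for Fully Actuated Expanding Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that receives noisy measurements usually acts on an estimate of the state. For linear Gaussian systems with additive costs, this separation of estimation and control is optimal. The probability of remaining in a safe set is a multiplicative cost, and its known sufficient statistic is a function-valued information state. We determine exactly when the Kalman estimate can replace that statistic. The systems considered are fully actuated, have a convex body $K$ as safe set, and have process noise that is either absent or nondegenerate. The state matrix $A$ is expanding, meaning that a translate of $K$ lies in the interior of $AK$. Feedback from the current estimate is optimal for every horizon, Gaussian prior and sequence of sensor covariances if and only if there is no process noise, $K$ is a polytope built from points by products and joins, and $AK$ has the same facet normals as $K$. In the plane, only triangles and parallelograms qualify. For the qualifying systems, the multiplicative cost reduces to a terminal cost without state augmentation, even under non-Gaussian or hybrid sensor noise. This gives an explicit optimal controller for a regular simplex with isotropic dynamics and Gaussian noise. For every invertible $A$, we also determine when the information state of the Gaussian model is finite dimensional.
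\end{abstract}

\section{Introduction}

Stochastic reachability measures the safety of a controlled system by the largest probability with which its state can be kept in a given set over a given horizon. When the state is measured exactly, this probability is found by dynamic programming on the state space \citep{Abate}. When measurements are noisy, one must first decide what the controller has to remember.

For additive costs the answer is classical. The posterior distribution of the current state is sufficient \citep{Striebel,BS}, and for linear Gaussian systems it is determined by the Kalman estimate. Multiplicative costs behave differently. For the exponential of a quadratic cost the estimate must be modified \citep{Whittle}, and for more general exponential costs the posterior is replaced by a cost-weighted density \citep{James}.

Safety is also a multiplicative cost. \citet{Ding} handle it by adding a hidden binary state that records past violations. \citet{LO14} keep the product form and derive an equivalent information state, which is a density of the current state jointly with the event of past safety. Their dynamic program is posed on $L^1$. They note that separation cannot be presumed optimal, and they leave open which classes of systems have simple sufficient statistics or exact solutions.

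Later work has mostly concerned approximation and certification. \citet{LO17} approximate the information state by finite vectors and by Gaussian mixtures. \citet{LA} and \citet{Badings} design controllers around an observer or a Kalman filter and certify the resulting probability. \citet{Ridderhof} and \citet{Zhao} design output feedback under chance constraints. Necessary conditions for finite-dimensional filters have been studied without a safe set \citep{Ferrante}. We know of no earlier characterization of the safe sets for which feedback from the estimate loses nothing.

We give such a characterization for fully actuated linear Gaussian systems with an expanding state matrix $A$, a convex body $K$ as safe set, and process noise that is absent or nondegenerate. The condition on $K$ is geometric: it must be a polytope whose facets, when extended, create no new corner. These polytopes are essentially known in combinatorics, through the work of \citet{Crapo}, \citet{Brylawski} and \citet{Zaslavsky} on series-parallel networks and hyperplane arrangements. What is new is that optimality of Kalman feedback singles them out among all convex bodies. Our proof turns optimality into a covering property for ellipsoids, and then tests that property on sections of the John ellipsoid. The closest geometric result we know is the characterization of simplices by the intersections of their translates \citep{RS}.

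Within this setting, the contributions are 1) a proof that separation holds for all horizons and noise parameters exactly when there is no process noise, $K$ is such a polytope, and $A$ preserves its set of facet normals (Theorem~\ref{main}), 2) a reduction of these systems to a terminal cost problem that is valid for arbitrary additive sensor noise (Theorem~\ref{reduce}), 3) a characterization of finite-dimensional information states, for which $A$ need only be invertible (Theorem~\ref{finite}), and 4) an explicit optimal controller for the isotropic simplex in every dimension (Corollary~\ref{simplex}). The results concern exact optimality. Where separation fails, we prove that the loss is positive but do not estimate its size.

Section~\ref{model} describes the systems and safe sets. Section~\ref{problem} states the control problem and the results. Section~\ref{cases} gives two examples and discusses computation, and Section~\ref{conc} concludes. The proofs are in the Appendix.

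\section{Partially Observable Linear Systems}\label{model}

We consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+u_k+w_k,\qquad y^x_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^d$ and $A$ invertible. It is fully actuated: $u_k$ may be any vector in $\R^d$. The observation $y_k=(y_k^x,y_k^q)$ may include a discrete component $y_k^q$. The joint law of $x_0$ and the sequence $(w_k,v_k,y^q_k)$ is arbitrary, but is not influenced by the inputs. This includes hybrid systems in which a hidden mode evolves autonomously and sets the bias or noise level of the sensor.

The information vector is $i_k=(y_0,\dots,y_k,u_0,\dots,u_{k-1})$. A policy $\pi$ is a sequence of Borel maps $u_k=\mu_k(i_k)$.

\subsection{The Gaussian Model}

In the \emph{Gaussian model}, $C=I$, there is no discrete observation, and
\[
x_0\sim\Nc(m,P),\qquad v_k\sim\Nc(0,R_k),\qquad w_k\sim\Nc(0,W)
\]
are independent. We assume throughout that $P\succ0$, $R_k\succ0$, and that either $W=0$ or $W\succ0$. Under every policy, the conditional law of $x_k$ given $i_k$ is $\Nc(\xh_k,P_k)$, where $\xh_k$ is the Kalman estimate and $P_k\succ0$ is deterministic.

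\subsection{Safe Sets}

The safe set $K$ is a convex body, that is, a compact convex set with nonempty interior. We write $h_K(n)=\max_{x\in K}n\cdot x$ for its support function, $|K|$ for its volume, and $B(z,\rho)$ for a closed Euclidean ball. For two bodies, $L\ominus M=\{c:M+c\subseteq L\}$. Facet normals are outer unit normals. Standard facts about convex bodies can be found in \citet{Schneider}.

\begin{defn}
The matrix $A$ is \emph{expanding for $K$} if some translate of $K$ lies in the interior of $AK$.
\end{defn}

For example, $aI$ with $a>1$ is expanding for every $K$. If $A$ is expanding, then $A^{-1}$ is a strict contraction in the norm with unit ball $K-K$, so $A^{-j}\to0$.

\begin{defn}
A \emph{corner} of a $d$-dimensional polytope is the common point of $d$ of its facet hyperplanes with linearly independent normals. The polytope is \emph{corner-closed} if it contains all of its corners.
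\end{defn}

A trapezoid that is not a parallelogram fails this test, because its two nonparallel sides meet outside it. Recall that the \emph{join} of polytopes of dimensions $d_1$ and $d_2$ is their convex hull when they are placed so that it has dimension $d_1+d_2+1$. The join with a point is a pyramid.

\begin{lem}\label{build}
A polytope is corner-closed if and only if, up to affine isomorphism, it can be built from points by Cartesian products and joins.
\end{lem}

In the plane these are the triangles and parallelograms. In three dimensions they are the tetrahedra, triangular prisms, parallelepipeds, and pyramids over parallelograms. Induction shows that they have at most $2d$ facets, so the only centrally symmetric ones are parallelotopes.

\section{Safety Control Problem}\label{problem}

\subsection{Cost Function}

For a horizon $N$, let
\begin{equation}\label{cost}
r(\pi)=\E^\pi\Big[\prod_{k=0}^N\mathbf 1_K(x_k)\Big],\qquad r^*=\sup_\pi r(\pi).
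\end{equation}
In the Gaussian model, a policy is \emph{separated} if $u_k=\mu_k(\xh_k)$ for Borel maps $\mu_k$. These maps may be nonlinear and time varying, and may depend on all parameters of the problem. Separated policies are exactly those that use only the current posterior.

\begin{defn}[Problem Statement]
The triple $(A,W,K)$ \emph{admits separation} if, for all $N$, $m$, $P$ and $R_0,\dots,R_N$, the supremum of $r(\pi)$ over separated policies equals $r^*$. We wish to
\begin{enumerate}
\item determine which triples have a finite-dimensional information state, and
\item determine which triples admit separation.
\end{enumerate}
\end{defn}

\subsection{Sufficient Statistic}

Up to a positive factor, the information state of \citet{LO14} is the density
\[
\sigma_k(x)\,dx=\Pb[x_k\in dx,\ x_0,\dots,x_{k-1}\in K\mid i_k].
\]
In the Gaussian model, Bayes' formula defines it for every $i_k$. We call it \emph{finite dimensional} if there is an integer $D$ such that, for every $k$, some continuous map $i_k\mapsto\eta_k(i_k)\in\R^D$ determines $\sigma_k$.

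\begin{thm}\label{finite}
Consider the Gaussian model with $A$ invertible, $K$ a convex body, and $W=0$ or $W\succ0$. The information state is finite dimensional if and only if $W=0$, $K$ is a polytope, and the polytopes $K,AK,A^2K,\dots$ have finitely many facet normals in total.
\end{thm}

In that case $\sigma_k$ is described by the Kalman estimate and one offset for each normal. The harder question is whether an optimal controller needs the offsets.

\subsection{Equivalence to a Perfect State Information Problem}

Let $A$ be expanding for $K$, and define the set of \emph{irreversible inputs}
\[
\Uo=\{u:K\subseteq AK+u\}=-(AK\ominus K).
\]
This is a convex body. If $u\in\Uo$ and $x\notin K$, then $Ax+u\notin K$. Thus, without process noise, these inputs never bring an unsafe state back to $K$. For corner-closed sets they are the only inputs needed.

\begin{lem}\label{replace}
Let $K$ be a corner-closed polytope, let $A$ be expanding for $K$, and let $AK$ and $K$ have the same facet normals. There is a Borel map $\psi:\R^d\to\Uo$ such that
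\[
x\in K\ \text{ and }\ Ax+u\in K\quad\Longrightarrow\quad Ax+\psi(u)\in K.
\]
\end{lem}

\begin{thm}\label{reduce}
Under the hypotheses of Lemma~\ref{replace}, consider \eqref{sys} with $w_k=0$ and any sensor allowed in Section~\ref{model}. For every policy $\pi$ there is a policy $\pi'$ with inputs in $\Uo$ that is safe on every realization on which $\pi$ is safe. Consequently
\begin{equation}\label{terminal}
r^*=\sup\{\Pb^\pi[x_N\in K]:\ \pi\text{ has inputs in }\Uo\}.
\end{equation}
In the Gaussian model, $r^*=\E[V_0(\xh_0)]$, where
\begin{equation}\label{DP}
V_N(z)=\Nc(z,P_N)(K),\qquad V_k(z)=\max_{u\in\Uo}\E[V_{k+1}(Az+u+\xi_{k+1})]
\end{equation}
and $\xi_{k+1}\sim\Nc(0,AP_kA^T-P_{k+1})$. Borel maximizers in \eqref{DP} exist and form an optimal separated policy.
\end{thm}

The main result is that no other expanding system in the Gaussian model admits separation.

\begin{thm}\label{main}
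Let $K$ be a convex body, let $A$ be expanding for $K$, and let $W=0$ or $W\succ0$. Then $(A,W,K)$ admits separation if and only if all of the following hold:
\begin{enumerate}
\item $W=0$;
\item $K$ is a corner-closed polytope, that is, it is built from points by products and joins;
\item $AK$ and $K$ have the same facet normals.
\end{enumerate}
\end{thm}

Necessity rests on three lemmas. The first rules out process noise.

\begin{lem}\label{noise}
In the Gaussian model, let $W\succ0$ and $N=2$. For every invertible $A$, convex body $K$, prior and sensor covariances, the supremum of $r(\pi)$ over separated policies is less than $r^*$.
\end{lem}

Now let $W=0$. After an input outside $\Uo$, part of $K$ can only have been reached from an unsafe state. An optimal controller must remember where that part is, and the estimate does not record it. Separation therefore requires irreversible inputs to be optimal. For concentrated Gaussian posteriors this becomes a statement about ellipsoids.

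By an \emph{ellipsoid} we mean any affine image of a closed ball, including flat ones and points. A pair $(L,M)$ of convex bodies has the \emph{ellipsoid property} if every ellipsoid that lies in $L$ and in some translate of $M$ also lies in a translate of $M$ contained in $L$.

\begin{lem}\label{ellipsoid}
If $A$ is expanding for $K$ and $(A,0,K)$ admits separation, then $(AK,K)$ has the ellipsoid property.
\end{lem}

\begin{lem}\label{geometry}
For every convex body $M$ there is a finite set $\mathcal F$ of unit vectors such that the following holds. If $(L,M)$ has the ellipsoid property and $Q=L\ominus M$ has nonempty interior, then $L=M+Q$, and $Q$ is a corner-closed polytope whose set of facet normals is $\mathcal F$.
\end{lem}

The proof of Lemma~\ref{ellipsoid} uses a sensor with two noise levels, one at time $0$ and one at all later times. This is why the definition of separation allows $R_k$ to depend on $k$.

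\subsection{Relationship to the Additive Cost Formulation}

\citet{Ding} obtain a terminal cost for every system by enlarging the state. \citet{LO14} show that the posterior of the enlarged state carries the same information as $\sigma_k$, so that reformulation does not simplify the problem. In \eqref{terminal} the terminal cost comes from restricting the inputs, and the state is unchanged. For a Markov hybrid sensor model, the ordinary posterior of the hybrid state is therefore sufficient \citep[Ch.~10]{BS}. Theorem~\ref{main} identifies the expanding Gaussian systems for which the ordinary posterior always suffices.

\section{Case Studies and Computational Issues}\label{cases}

Expanding dynamics describe unstable plants, and they also describe tightening tolerances. If $\theta_{k+1}=\theta_k+\bar u_k$ must satisfy $\theta_k\in a^{-k}K$ with $a>1$, then $x_k=a^k\theta_k$ obeys \eqref{sys} with $A=aI$. Both examples are of this form and have no process noise.

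\subsection{Temperature Balancing}

A heat pump moves heat among $d+1$ identical insulated rooms. At time $k$, no room may be more than $a^{-k}$ below the average temperature. The rescaled deviations lie in the hyperplane $\sum_ix_i=0$ of $\R^{d+1}$, which we identify with $\R^d$. The safe set is the regular simplex $K=\{x:x_i\ge-1\text{ for all }i\}$, and $\Uo=\{u:u_i\le a-1\text{ for all }i\}$.

\begin{cor}\label{simplex}
In the Gaussian model with this $K$, let $A=aI$, $a>1$, $W=0$, and let $P$ and all $R_k$ be multiples of the identity. For every horizon, an optimal policy is
\[
u_{k,i}=\min\{\lambda_k-a\xh_{k,i},\ a-1\},
\]
where $\lambda_k$ is chosen so that $\sum_iu_{k,i}=0$.
\end{cor}

The rooms estimated to be warmest are brought to a common level. Every other room receives just enough heat to keep pace with the tolerance, however cold it appears. The feedback law does not depend on the horizon or the noise levels. For $d=1$, the reduced problem is a discrete time relative of the final value problem of \citet{Benes}.

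\subsection{Vehicle in a Narrowing Corridor}

A vehicle approaching a dock must keep its planar position error in $a^{-k}K$. Theorems~\ref{finite} and~\ref{main} divide the convex cross sections into three classes.

\begin{center}
\begin{tabular}{lcc}
\hline
Cross section $K$ & Finite-dimensional $\sigma_k$ & Admits separation\\
\hline
Triangle or parallelogram & yes & yes\\
Any other polygon & yes & no\\
Not a polygon & no & no\\
\hline
\end{tabular}
\end{center}

For the unit disc, the failure of the ellipsoid property is easy to see. A chord of length $2$ of the circle of radius $a$ fits in a unit disc only as a diameter, and that disc protrudes from $aK$.

\subsection{Computational Issues}

The recursion \eqref{DP} is posed on $\R^d$, the same space as the perfectly observed problem. Its value functions are log-concave, because log-concavity is preserved by integration \citep{Prekopa} and by maximization over a convex set. Each step is therefore a concave maximization over the polytope $\Uo$ after taking logarithms. Gridding \eqref{DP} still has cost exponential in $d$.

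Outside the class of Theorem~\ref{main}, a separated controller may still be close to optimal. For some horizons and noise parameters, however, refining its feedback law cannot close the gap to $r^*$.

\section{Conclusion}\label{conc}

We have characterized exact separation for fully actuated expanding linear Gaussian systems with a convex body as safe set and with absent or nondegenerate process noise. It holds precisely when there is no process noise, the safe set is built from points by products and joins, and the dynamics preserve its facet normals. Safety then reduces to a terminal cost problem with restricted inputs. The classification does not cover underactuated systems, singular nonzero process noise, or noise-free systems that are not expanding. These cases remain to be treated, as does the size of the loss when separation fails.

\section{Appendix}

\subsection{Proof of Lemma \ref{build}}

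We use two results on the beta invariant of a matroid.
\begin{itemize}
\item For finitely many affine hyperplanes whose normals span $\R^d$, the number of bounded regions is $\beta(\mathsf M)$. Here $\mathsf M$ is the linear matroid of their defining affine functions together with the constant function $e=1$ \citep{Zaslavsky}.
\item The invariant is a nonnegative integer, and is positive for a connected matroid with at least two elements. If $e$ is neither a loop nor a coloop, then $\beta(\mathsf M)=\beta(\mathsf M/e)+\beta(\mathsf M\setminus e)$ \citep{Crapo}.
\end{itemize}

Let $K$ be corner-closed with $d\ge1$, and apply these results to its facet hyperplanes. The closure of a bounded region is a convex hull of corners, so it lies in $K$. Hence $\beta(\mathsf M)=1$. Some positive combination of the facet slack functions is a positive constant, so $e$ is not a coloop. It follows that $\mathsf M/e$ or $\mathsf M\setminus e$ is disconnected.

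In the first case, the normals split into two families with independent spans, and $K$ is affinely a product of two proper faces. In the second case, the slack functions split in this way. The cone over $K$ is then a direct sum, and $K$ is the join of two proper faces. A corner of a face is a corner of $K$ in the affine hull of that face, so faces are corner-closed. Induction on $d$ proves one direction.

Conversely, a corner of a product is a pair of corners. A corner of a join spans a line that is an intersection of facet hyperplanes of a direct sum of two cones. Such an intersection is itself a direct sum, so the line lies in one summand. The corner is thus a corner of one of the two polytopes, where a point counts as its own corner. \qed

\subsection{Proof of Theorem \ref{finite}}

If $W=0$, then $\sigma_k$ is the density of $\Nc(\xh_k,P_k)$ restricted to
\[
\Omega_k=\bigcap_{p=1}^k(A^pK+t_p),\qquad t_p=\sum_{i=1}^pA^{i-1}u_{k-i}.
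\]
Under the stated condition, $\sigma_k$ is determined by $\xh_k$ and the numbers $\min_ph_{A^pK+t_p}(n)$, one for each of the finitely many normals $n$. These depend continuously on $i_k$.

For the converse, it suffices to find continuous families of information vectors, indexed by open subsets of $\R^\ell$ with $\ell$ arbitrarily large, on which $\sigma_k$ is injective. Invariance of domain then gives $D\ge\ell$.

Suppose that $W=0$ and the condition fails. Call a unit vector \emph{regular} for a body if it is the only outer normal at some boundary point. A convex body is the intersection of its supporting half-spaces with regular normals, so a body that is not a polytope has infinitely many of them. Whether or not $K$ is a polytope, we can therefore choose distinct powers $p_1,\dots,p_\ell\ge1$ and distinct unit vectors $n_i$ such that $n_i$ is the only normal of $A^{p_i}K$ at a point $b_i$.

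Take $k=\max_i p_i$. The vectors $t_p$ can be prescribed freely. Let $\tau$ range over a closed cube about $(1,\dots,1)$, small enough that $\tau_j\,n_j\cdot n_i<\tau_i$ for $i\ne j$. Translate $A^{p_i}K$ so that $b_i$ moves to $\epsilon\tau_in_i$, and translate the remaining bodies so that $0$ is interior to them. As $\epsilon\downarrow0$, the interiors of $(A^{p_i}K-b_i)/\epsilon$ increase to $\{x:n_i\cdot x<0\}$. For small $\epsilon$, each point $\epsilon\tau_in_i$ is thus interior to all bodies but the $i$th. Then $\Omega_k$ is a convex body with $h_{\Omega_k}(n_i)=\epsilon\tau_i$, so $\sigma_k$ determines $\tau$.

Suppose that $W\succ0$. Let $d_j=\sum_{i<j}A^{j-1-i}u_i$. Take $y_j=d_j$ for all $j$ and $d_k=0$, leaving $d_1,\dots,d_{k-1}$ free. The functions $\tilde\sigma_j=\sigma_j(\cdot+d_j)$ satisfy
\[
\tilde\sigma_{j+1}=g_{j+1}\,T[\mathbf 1_{K-d_j}\tilde\sigma_j],
\]
where $T$ is the uncontrolled transition operator and $g_{j+1}$ is a fixed positive Gaussian function. The operator $T$ is an invertible change of variables followed by a Gaussian convolution. It is therefore injective on $L^1$, and each $\tilde\sigma_j$ is positive and real analytic. Thus $\tilde\sigma_{j+1}$ determines $\mathbf 1_{K-d_j}\tilde\sigma_j$. Its support determines $d_j$, and analytic continuation determines $\tilde\sigma_j$. Hence $\sigma_k$ determines $d_1,\dots,d_{k-1}$. \qed

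\subsection{Proof of Lemma \ref{replace}}

Write $K=\{x:n_i\cdot x\le b_i\ \forall i\}$ and $AK=\{x:n_i\cdot x\le b_i+g_i\ \forall i\}$, using the common facet normals. Put $s_i(c)=g_i-n_i\cdot c$. Then $Q=AK\ominus K=\{c:s_i(c)\ge0\ \forall i\}$.

We first show that every vertex of the arrangement of hyperplanes $\{s_i=0\}$ lies in $Q$. Let $(n_j)_{j\in J}$ be a basis, let $i\notin J$, and write $n_i=\sum_{j\in J}\lambda_jn_j$. For a vector $h$ of offsets, put $\ell(h)=h_i-\sum_j\lambda_jh_j$. For every $x$,
\begin{equation}\label{slack}
\ell(h)=(h_i-n_i\cdot x)-\sum_{j\in J}\lambda_j(h_j-n_j\cdot x).
\end{equation}
The value of $s_i$ at the vertex defined by $J$ is $\ell(g)$, so we need $\ell(g)\ge0$. If all $\lambda_j\le0$, this follows from \eqref{slack} with $x\in Q$.

Otherwise $\lambda_{j_0}>0$ for some $j_0$, and exchanging $j_0$ for $i$ gives a second basis. The corners of $K$ for both bases lie in $K$. Evaluating \eqref{slack} at the first gives $\ell(b)\ge0$, and at the second gives $\ell(b)\le0$. Since $AK$ is also corner-closed, $\ell(b+g)=0$ in the same way. Hence $\ell(g)=0$.

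Given $u$, let $c=-u$. Consider the polyhedron defined by $s_i\ge0$ for those $i$ with $s_i(c)\ge0$, and by $s_i\le0$ for the rest. It contains $c$ and contains no line. Thus $c=c'+v$, where $c'$ is a convex combination of its vertices and $v$ is in its recession cone. We have shown that $c'\in Q$. If $s_i(c)\ge0$, then $s_i$ does not decrease along $v$. If $s_i(c)<0$, then $s_i(c')\le0$. Therefore
\begin{equation}\label{dom}
0\le s_i(c')\le\max\{s_i(c),0\}\quad\text{for all }i.
\end{equation}
Let $c'$ now be the solution of \eqref{dom} of least norm, which is a Borel function of $c$, and set $\psi(u)=-c'$. If $x\in K$ and $Ax+u\in K$, then
\[
n_i\cdot Ax\le b_i+\min\{g_i,\,n_i\cdot c\}\le b_i+n_i\cdot c'
\]
for all $i$. Hence $Ax+\psi(u)\in K$. \qed

\subsection{Proof of Theorem \ref{reduce}}

Let $x_k,u_k$ be the states and inputs under $\pi$. On the same realization, define
\[
x_0'=x_0,\qquad \Delta_k=x_k-x'_k,\qquad u'_k=\psi(A\Delta_k+u_k),\qquad x'_{k+1}=Ax_k'+u_k'.
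\]
The vector $\Delta_k$ depends only on the earlier inputs of the two systems. The second controller can therefore simulate $\pi$ by adding $C\Delta_k$ to its own continuous observation, so $u'_k$ defines a policy $\pi'$.

We have $x_{k+1}=Ax_k'+(A\Delta_k+u_k)$. By Lemma~\ref{replace}, $x_k'\in K$ and $x_{k+1}\in K$ imply $x'_{k+1}\in K$. By induction, $\pi'$ is safe whenever $\pi$ is. With inputs in $\Uo$, a safe final state implies that all earlier states were safe. This proves \eqref{terminal}.

In the Gaussian model, $\xh_{k+1}=A\xh_k+u_k+\xi_{k+1}$, where $\xi_{k+1}$ is independent of $i_k$, and $\Pb[x_N\in K\mid i_N]=V_N(\xh_N)$. By induction each $V_k$ is bounded and continuous, so Borel maximizers exist on the compact set $\Uo$. The process $V_k(\xh_k)$ is a supermartingale under every policy with inputs in $\Uo$, and a martingale under the maximizing policy. \qed

\subsection{Proof of Lemma \ref{noise}}

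The function $f(p)=\Pb[p+w_0\in K]$ is positive, Lipschitz, real analytic and log-concave, and it vanishes at infinity. It has a unique maximizer $p^*$, since otherwise it would be constant on a segment and hence on a line. Choose vectors $\ell_1,\ell_2$ such that $\ell_i\cdot x$ is maximized over $K$ at a single point $\zeta_i$, with $\zeta_1\ne\zeta_2$. There is an $\eta>0$ such that no $u$ satisfies
\begin{equation}\label{both}
f(A\zeta_i+u)\ge f(p^*)-3\eta
\end{equation}
for both $i=1$ and $i=2$.

Given $y_0$ and the event $x_0\in K$, the inputs $u_0=u_1=0$ succeed with probability at least $c_0=\min_{x\in K}f(Ax)^2$. Choose $b$ so that $\max_{x\in K}f(Ax+u)\le c_0/2$ whenever $|u|>b$.

Suppose that $|u_0|\le b$. The law $\nu$ of $x_1$, given $y_0,y_1$ and the event $x_0,x_1\in K$, has density proportional to
\[
\mathbf 1_K(x)\,h(x)\exp(x^TR_1^{-1}y_1).
\]
Here $h$ is $\exp(-x^TR_1^{-1}x/2)$ times an average of the densities of $\Nc(A\theta+u_0,W)$ over $\theta\in K$. On $K$, it lies between positive constants that do not depend on the data.

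With $\Pi=AP_0A^T+W$, the Kalman update is
\[
P_1^{-1}\xh_1=\Pi^{-1}(A\xh_0+u_0)+R_1^{-1}y_1.
\]
Let $Z_i=B(-tA^{-1}\Pi\ell_i,1)$. On histories with $\xh_0\in Z_i$, $|u_0|\le b$ and $|\xh_1|\le1$, we have $R_1^{-1}y_1=t\ell_i+O(1)$. Hence $\nu$ concentrates at $\zeta_i$ as $t\to\infty$, uniformly over these histories. Fix $t$ so that on them
\[
\sup_u\Big|\int f(Ax+u)\,d\nu(x)-f(A\zeta_i+u)\Big|\le\eta .
\]

Let $(\mu_0,\mu_1)$ be separated. For some $i$, the input $u=\mu_1(z)$ violates \eqref{both} on a set $Y$ that has at least half the volume of $B(0,1)$.

If $|\mu_0|>b$ on at least half of $Z_i$, use $u_0=u_1=0$ there. The conditional gain is at least $\frac{c_0}{2}\Pb[x_0\in K\mid y_0]$. Otherwise, use $u_1=p^*-A\zeta_i$ whenever $\xh_0\in Z_i$, $|u_0|\le b$ and $\xh_1\in Y$. The conditional gain is at least $\eta\,\Pb[x_0,x_1\in K\mid y_0,y_1]$.

These conditional probabilities, the density of $\xh_0$, and the conditional density of $\xh_1$ are continuous and positive on the compact sets involved. Thus every separated policy can be improved by at least a fixed positive amount. \qed

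\subsection{Proof of Lemma \ref{ellipsoid}}

We first show that a nearly optimal controller rarely makes safety impossible. Let $W=0$, and let $S_k\subseteq K$ be the random set of initial states that the realized inputs $u_0,\dots,u_{k-1}$ would keep safe at times $0,\dots,k$.

\begin{lem}\label{persist}
Fix the horizon and all parameters of the Gaussian model, with $W=0$. If $r(\pi_j)\to r^*$, then $\Pb^{\pi_j}[S_N=\emptyset]\to0$.
\end{lem}

\begin{proof}
Subtracting the known effect of the inputs from $y_k$ gives $z_k=A^kx_0+v_k$. Policies correspond to inputs $u_k$ that are Borel functions of $z_{0:k}=(z_0,\dots,z_k)$, and the law of $(x_0,z_{0:k})$ does not depend on the policy. Fix a closed ball $Z$. For $k<N$, the density of $(x_0,z_{0:k})$ on $K\times Z^{k+1}$ lies between constants $0<\lambda\le\Lambda$.

Cover $K$ by $n$ balls so small that the image of each under $A^j$, for every $j\le N$, fits in a translate of $K$. At any time $k$, one of them contains a fraction at least $1/n$ of the volume of $S_k$. By full actuation, an open loop input sequence keeps all initial states in that ball safe at times $k+1,\dots,N$.

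Put $\kappa=\lambda/(2n\Lambda)$. Given $\pi$, let $\tau$ be the first $k<N$ with $z_{0:k}\in Z^{k+1}$ and $|S_{k+1}|<\kappa|S_k|$, and let $\tau=\infty$ if there is none. The event $\{\tau=k\}$ is determined by $z_{0:k}$, and on it $|S_k|\ge\kappa^N|K|$. Switching to the open loop sequence at time $\tau$ shows that
\[
r^*-r(\pi)\ \ge\ \sum_{k<N}\int_{\{\tau=k\}}\Big(\frac{\lambda|S_k|}{n}-\Lambda|S_{k+1}|\Big)dz_{0:k}
\ \ge\ \frac{\lambda\kappa^N|K|}{2n}\sum_{k<N}\int_{\{\tau=k\}}dz_{0:k}.
\]
Each $z_{0:k}$ has a bounded density, so $\Pb^{\pi_j}[\tau<\infty]\to0$. If $S_N=\emptyset$ and $z_{0:N-1}\in Z^N$, then $\tau<\infty$. Letting $Z$ increase to $\R^d$ completes the proof.
\end{proof}

For $\Gamma\succ0$ and $X\sim\Nc(z,\Gamma)$, define
\[
F(z,u)=\Pb[X\in K,\ AX+u\in K],\qquad F^*(z)=\max_uF(z,u).
\]
Both functions are continuous, $F^*>0$, and $F$ vanishes for $u$ outside the compact set $K-AK$. We claim that under separation, $F(z,\cdot)$ has a maximizer in $\Uo$ for all $z$ and $\Gamma$. Suppose that this fails at $(z^\circ,\Gamma)$.

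\medskip\noindent\emph{Step 1: two kinds of history.}
Call $u$ \emph{$\eta$-good for $z$} if $F(z,u)\ge F^*(z)-\eta$. By compactness, there are a ball $Z_1$ about $z^\circ$, a number $\eta>0$, and a compact set $\mathcal U_1$ disjoint from $\Uo$ that contains every input that is $\eta$-good for some $z\in Z_1$. For $u\in\mathcal U_1$, the open set $\operatorname{int}K\setminus(AK+u)$ is nonempty. By compactness again, there is a $\rho>0$ such that each of these sets contains a ball of radius $3\rho$.

Let $p^*$ maximize $f(p)=\Nc(p,A\Gamma A^T)(K)$. We have $F(z,u)\le f(Az+u)$, with equality if and only if $u\in\Uo$. On the convex body $Z_2=\{z:p^*-Az\in\Uo\}$ we have $F^*(z)=f(p^*)$, so every maximizer of $F(z,\cdot)$ lies in $\Uo$. After decreasing $\eta$, every input that is $\eta$-good for some $z\in Z_2$ is within distance $\rho$ of $\Uo$.

\medskip\noindent\emph{Step 2: the instance.}
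Choose $N\ge2$ with $\operatorname{diam}(A^{1-N}K)\le\rho$. Take $m=0$, $P=R_0=2\Gamma$, and $R_k=\delta^2I$ for $k\ge1$. Then $P_0=\Gamma$ and $\xh_0\sim\Nc(0,\Gamma)$. Let $\pi$ be a separated policy with $r(\pi)\ge r^*-\delta$. Below, $o(1)$ refers to $\delta\to0$, uniformly over such policies.

Consider the policy that maximizes $F(\xh_0,\cdot)$ at time $0$ and afterwards uses $u_k=\bar x-Ay_k$, with $\bar x\in\operatorname{int}K$. It gives $x_{k+1}=\bar x-Av_k$ for $k\ge1$, so $r^*\ge\E F^*(\xh_0)-o(1)$. On the other hand,
\[
r(\pi)\le\E F(\xh_0,u_0)-\Pb[x_0,x_1\in K,\ x_N\notin K].
\]
It follows that
\begin{equation}\label{small}
\E[F^*(\xh_0)-F(\xh_0,u_0)]=o(1),\qquad \Pb[x_0,x_1\in K,\ x_N\notin K]=o(1).
\end{equation}

Let $G_i$ be the event that $\xh_0\in Z_i$ and $u_0$ is $\eta$-good for $\xh_0$. By \eqref{small}, both events have probability bounded away from zero. Given $y_0$ in either event, $\xh_1$ is Gaussian with bounded mean and covariance $A\Gamma A^T-o(1)$. Its density on $K$ is therefore at least a constant $c_1>0$. Also, $e_1=x_1-\xh_1$ satisfies $\Pb[|e_1|>\rho]=o(1)$.

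\medskip\noindent\emph{Step 3: the controller cannot distinguish the histories.}
Since $\pi$ is separated, there is a function $g$ such that
\[
\Pb[x_N\notin K\mid y_0,y_1]=g(\xh_1).
\]
Let $K'=\{z:B(z,2\rho)\subseteq K\}$. Suppose that $G_2$ occurs, $\xh_1\in K'$ and $|e_1|\le\rho$. Then $x_1\in K$. For $u\in\Uo$ with $|u-u_0|\le\rho$, we also have $Ax_0+u=x_1+u-u_0\in K$, so $x_0\in K$. By \eqref{small},
\[
c_1\Pb[G_2]\int_{K'}g\ \le\ \Pb[G_2,\ \xh_1\in K',\ x_N\notin K]=o(1).
\]

For $u\in\mathcal U_1$, the set $D(u)=\{z\in K':B(z,2\rho)\cap(AK+u)=\emptyset\}$ contains a ball of radius $\rho$. Hence the event
\[
G_1\cap\{\xh_1\in D(u_0),\ |e_1|\le\rho,\ x_N\in K\}
\]
has probability at least $c_1\Pb[G_1]\big(|B(0,\rho)|-\int_{K'}g\big)-o(1)$. For small $\delta$ this exceeds a constant $c_2>0$.

On this event $S_N=\emptyset$. Indeed, let $\theta\in S_N$ and $x_1'=A\theta+u_0$. Then $A^{N-1}(x_1'-x_1)\in K-K$, so $|x_1'-x_1|\le\rho$. Thus $x_1'$ lies in both $B(\xh_1,2\rho)$ and $AK+u_0$, contrary to $\xh_1\in D(u_0)$.

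Fix such a $\delta$. Every separated policy within $\delta$ of the optimum has $\Pb[S_N=\emptyset]\ge c_2$. By Lemma~\ref{persist}, separated policies cannot approach $r^*$. This contradiction proves the claim.

\medskip\noindent\emph{Step 4: from Gaussians to ellipsoids.}
Put $Q=AK\ominus K=-\Uo$. The claim says that, for every nondegenerate Gaussian measure $\gamma$, the function $c\mapsto\gamma(AK\cap(K+c))$ has a maximizer in $Q$.

Let $\mathcal E=z+TB(0,1)$, with $T$ invertible, lie in the interior of some $AK\cap(K+c^*)$. Let $\gamma$ be the law of $z+\epsilon T\chi$, with $\chi$ standard normal. For some $\alpha>1$ independent of $\epsilon$, the complement of $AK\cap(K+c^*)$ has mass at most $\Pb[|\chi|>\alpha/\epsilon]$. If $\mathcal E\not\subseteq K+c$, then the complement of $K+c$ contains a half-space that meets $\mathcal E$, so it has mass at least $\Pb[\chi_1>1/\epsilon]$. The second bound is the larger one for small $\epsilon$. A maximizer $c\in Q$ therefore satisfies $\mathcal E\subseteq K+c$.

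Finally, let $\mathcal E\subseteq AK\cap(K+c^*)$ be any ellipsoid. Choose $\bar c\in Q$ and $\bar z\in\operatorname{int}(K+\bar c)$. For $0<t<1$, the ellipsoid $(1-t)\mathcal E+t\bar z$ lies in the interiors of $AK$ and of $K+(1-t)c^*+t\bar c$. So does a slightly larger full-dimensional ellipsoid. Apply the previous case, let $t\to0$, and use the compactness of $Q$. \qed

\subsection{Proof of Lemma \ref{geometry}}

The statement is affinely invariant, so we may assume that the ellipsoid of largest volume in $M$ is $B=B(0,1)$. Let
\[
\mathcal C=\{n:|n|=1,\ h_M(n)=1\}
\]
be the compact set of contact points. John's theorem \citep{John,Ball} gives finitely many $n_i\in\mathcal C$ and $\lambda_i>0$ with $\sum\lambda_in_i=0$ and $\sum\lambda_in_in_i^T=I$. These vectors positively span $\R^d$. Let $\mathcal F$ be an inclusion-minimal subset of them that still does so. It depends only on $M$.

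The ellipsoid property applied to points gives $L=M+Q$. For $n\in\mathcal C$, put $\varphi(n)=h_L(n)-1$. Every $c\in Q$ satisfies $n\cdot c\le\varphi(n)$, and we call $c$ \emph{tight} at $n$ if equality holds.

\medskip\noindent\emph{Claim. For every linearly independent set $J\subseteq\mathcal C$, some $c\in Q$ is tight at all points of $J$.}

\medskip
We use induction on the size of $J$, the empty case being trivial. Let $H$ be the affine hull of $J$.

First we show that $\varphi$ is affine on $\mathcal C\cap H$. Let $n\in(\mathcal C\cap H)\setminus J$, and write $n=\sum_j\lambda_jn_j$ with $n_j\in J$ and $\sum_j\lambda_j=1$. Put
\[
J_+=\{n_j:\lambda_j>0\},\qquad J_-=\{n\}\cup\{n_j:\lambda_j<0\}.
\]
These disjoint sets have intersecting convex hulls. No unit vector is a convex combination of other unit vectors, so each set has at least two elements. Each is therefore smaller than $J$, and each is linearly independent. For all $c$,
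\[
\sum_j\lambda_j\varphi(n_j)-\varphi(n)=\sum_j\lambda_j\big(\varphi(n_j)-n_j\cdot c\big)-\big(\varphi(n)-n\cdot c\big).
\]
By induction, some $c\in Q$ is tight on $J_+$, so the left side is at most zero. Another is tight on $J_-$, so it is at least zero. Thus $\varphi(n)=\sum_j\lambda_j\varphi(n_j)$.

Fix $\eta>0$. Since $J$ is linearly independent and $\varphi$ is affine on $\mathcal C\cap H$, there is a vector $p$ with $n\cdot p=\varphi(n)-\eta$ for all $n\in\mathcal C\cap H$. Let $c\in Q$ minimize
\[
\Phi(c)=\max_{n\in\mathcal C\cap H}n\cdot(p-c),
\]
and put $v=p-c$. We show that the flat ellipsoid $\mathcal E=B\cap H$ satisfies
\begin{equation}\label{slide}
\mathcal E+c+tv\subseteq L\quad\text{for some }t\in(0,1).
\end{equation}

Note that $B+c\subseteq M+c\subseteq L$. Suppose that $x\in\mathcal E$ and that $x+c$ is on the boundary of $L$. A supporting hyperplane of $L$ at this point also supports $B+c$. Hence $|x|=1$ and $h_L(x)=1+x\cdot c$, which forces $h_M(x)=1$. So $x\in\mathcal C\cap H$, the point $c$ is tight at $x$, and $x\cdot v=-\eta$.

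The compact set $\{x\in\mathcal E:x\cdot v\ge-\eta/2\}+c$ therefore lies in the interior of $L$, and stays in $L$ under small translations. Every other $x\in\mathcal E$ satisfies
\[
|x+tv|^2\le1-t\eta+t^2|v|^2\le1
\]
for small $t$, so $x+c+tv\in B+c$. This proves \eqref{slide}.

The ellipsoid in \eqref{slide} lies in a translate of $M$. By the ellipsoid property it lies in $M+c'$ for some $c'\in Q$. Each $n\in\mathcal C\cap H$ belongs to $\mathcal E$, so
\[
1+n\cdot(c+tv)\le h_M(n)+n\cdot c'=1+n\cdot c'.
\]
Hence $\Phi(c')\le(1-t)\Phi(c)$, and minimality gives $\Phi(c)\le0$. That is, $n\cdot c\ge\varphi(n)-\eta$ for all $n\in J$. Letting $\eta\to0$ and using the compactness of $Q$ proves the claim.

\medskip
The polytope $\{c:n\cdot c\le\varphi(n)\ \forall n\in\mathcal F\}$ contains $Q$. By the claim, all its vertices lie in $Q$, so it equals $Q$. The claim also shows that $Q$ is corner-closed. Its facet normals belong to $\mathcal F$ and positively span $\R^d$. By minimality, they are all of $\mathcal F$. \qed

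\subsection{Proof of Theorem \ref{main}}

Sufficiency is Theorem~\ref{reduce}, and the two descriptions in condition 2 agree by Lemma~\ref{build}. Suppose that $(A,W,K)$ admits separation. Lemma~\ref{noise} gives $W=0$, and Lemma~\ref{ellipsoid} gives the ellipsoid property for $(AK,K)$.

The property extends to $(A^jK,K)$ for all $j\ge1$, by induction. An ellipsoid in $A^{j+1}K$ that fits in a translate of $K$ also fits in a translate of $A^jK$. The pair $(A^{j+1}K,A^jK)$ is a linear image of $(AK,K)$, so that translate can be chosen inside $A^{j+1}K$. The induction hypothesis then applies within it.

Apply Lemma~\ref{geometry} with $M=K$. For each $j\ge1$ we obtain $A^jK=K+Q_j$, where the $Q_j$ are corner-closed polytopes with a common set $\mathcal F$ of facet normals. From
\[
K+Q_2=A(K+Q_1)=K+Q_1+AQ_1
\]
we get $Q_2=Q_1+AQ_1$. Facet normals of a summand are facet normals of the sum. Those of $AQ_1$ thus lie in $\mathcal F$, and by counting they equal $\mathcal F$. Hence $A^{-T}$ permutes the rays spanned by $\mathcal F$.

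The polytopes $K_j=A^{-j}Q_j$ are therefore corner-closed with facet normals $\mathcal F$. Since $K=A^{-j}K+K_j$ and $A^{-j}\to0$, they converge to $K$. For any basis $n_1,\dots,n_d$ in $\mathcal F$, the solution of $n_i\cdot x=h_K(n_i)$ is a limit of corners of the $K_j$, so it lies in $K$. The polytope $\{x:n\cdot x\le h_K(n)\ \forall n\in\mathcal F\}$ thus contains $K$ and has its vertices in $K$. It equals $K$, and $K$ is corner-closed. Since $K_1$ is a summand of $K$, the facet normals of $K$ are all of $\mathcal F$, and so are those of $AK$. \qed

\subsection{Proof of Corollary \ref{simplex}}

Theorem~\ref{reduce} applies. By induction in \eqref{DP}, each function $U_k(e)=\E[V_{k+1}(e+\xi_{k+1})]$ is log-concave and invariant under permutations of the $d+1$ coordinates. We must maximize $U_k$ over the vectors $e=a\xh_k+u$ with $u\in\Uo$. These are the vectors with zero sum and $e_i\le b_i$, where $b_i=a\xh_{k,i}+a-1$. The stated policy gives $e_i^*=\min\{\lambda_k,b_i\}$.

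For every feasible $e$ and every differentiable convex $\phi$,
\[
\sum_i\phi(e_i)-\sum_i\phi(e_i^*)\ \ge\ \sum_i\big(\phi'(e_i^*)-\phi'(\lambda_k)\big)(e_i-e_i^*)\ \ge\ 0,
\]
because both factors are nonpositive when $e_i^*<\lambda_k$. By the theorems of Hardy, Littlewood and P\'olya and of Birkhoff \citep{MOA}, these inequalities imply that $e^*$ is a convex combination of permutations of $e$. Hence $U_k(e^*)\ge U_k(e)$. \qed

\end{document}
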